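# THE BELLMAN EQUATION FOR FULLER PROBLEMS AS A DIRICHLET PROBLEM AT INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exit time problem of steering $x^{(N)}=a\in[-1,1]$ to the origin with running cost $|x|^q$, where $N\ge2$ and $q>1$. The case $N=2$ is Fuller's Problem. The value function is known to be the only continuous viscosity solution of the Bellman equation that is null at the origin and bounded below. We drop the lower bound. We prove that every continuous solution that is null at the origin has a trace on an $(N-1)$-sphere at infinity, and that the trace determines the solution. For even $N$, the traces are exactly the lower semicontinuous functions with values in $[0,\infty]$. For odd $N$, every continuous function with these values is a trace, but some lower semicontinuous ones are not. We deduce a necessary and sufficient growth condition for a solution to be the value function, and we obtain infinite dimensional families of other solutions at the threshold.

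## 1. Introduction

This paper determines how far the side condition at infinity can be relaxed in the uniqueness theory for the Hamilton–Jacobi–Bellman equation (HJBE) of Fuller's Problem,
$$-y\,w_x+|w_y|-|x|^q=0\quad\text{on }\mathbb R^2\setminus\{0\},\qquad w(0)=0,\tag{1.1}$$
where $q>1$. It also finds all the continuous solutions that appear when the condition is removed.

Malisoff [5, Cor. 6.5] characterizes the value function $v$ as the only continuous viscosity solution of (1.1) that tends to $+\infty$ at infinity. He points out that the uniqueness class of his Theorem 6.3 even contains functions that are unbounded below. This raises two questions. How negative can a solution be allowed to become before uniqueness fails? And what are the other solutions?

We show that there are constants $\kappa>0$ and $\Lambda>1$, depending on $q$, such that
$$g(s)=\lim_{k\to\infty}\big[w(\Lambda^ks,0)+\kappa(\Lambda^ks)^{q+1/2}\big]\tag{1.2}$$
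defines a bijection from the continuous viscosity solutions of (1.1) onto the lower semicontinuous functions $g:(0,\infty)\to[0,\infty]$ with $g(\Lambda s)=g(s)$. The value function corresponds to $g\equiv\infty$. The proof uses no formula for the optimal synthesis, and it gives an analogous bijection for every even order $N$. For odd $N\ge3$, the data at infinity still determine the solution and all continuous data are attained, but some lower semicontinuous data are not.

Uniqueness among solutions that are bounded below follows from [6, Th. 1]. See [10] and [8] for optimality principles and extremal solutions when the Lagrangian vanishes. Without a lower bound, one has the representation theorems of Ishii and Mitake [3] for coercive convex Hamiltonians and of Akian, Gaubert and Walsh [1] for general control problems. These represent solutions by Busemann functions indexed by an abstract boundary, and our trace and formula (2.3) follow their pattern.

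The closest earlier computation that we know is in [1], where an explicit formula for the action shows that the boundary is a sphere for $\dot z=u$ with cost $|z|^2+|u|^2$. To our knowledge, neither the boundary nor the attainable data have been identified for any Fuller problem. The main difficulty is that optimal controls saturate their constraint, so nearby optimal trajectories cannot be joined by interpolation. The failure for odd $N$ comes from this obstruction. We do not address the results of [5] on non-Lipschitz dynamics.

Section 2 states the main theorem, Section 3 collects the lemmas, and Section 4 gives the proof. Section 5 derives the sharp side conditions and (1.2). Section 6 gives the counterexample for odd orders. One local estimate is proved in the appendix.

## 2. Notation, definitions, and statement of the main result

Fix an integer $N\ge2$ and a number $q>1$. Set $m=Nq+1$, $L(x)=|x|^q$, and $\ell(z)=L(z_1)$ for $z\in\mathbb R^N$.

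A *trajectory* on an interval is a locally Lipschitz curve $\phi$ in $\mathbb R^N$ with $\dot\phi_i=\phi_{i+1}$ for $i<N$ and $|\dot\phi_N|\le1$ a.e. Its *control* is $\dot\phi_N$ and its *cost* is $\int\ell(\phi)\,dt$. Sequences are indexed by superscripts, and convergence of trajectories always means locally uniform convergence. The trajectories on a given interval form a closed convex set. By the Ascoli–Arzelà theorem, a sequence of them that is bounded at one time has a convergent subsequence.

Let $d(z,z')$ be the infimum of the costs of trajectories that go from $z$ to $z'$ in finite time. Set
$$v(z)=d(z,0),\qquad V(z)=d(0,z).$$
Thus $v$ is the value function for the target $\{0\}$, and time reversal gives $V(z)=v(z_1,-z_2,z_3,\dots)$. The HJBE is
$$-\sum_{i=1}^{N-1}z_{i+1}\,\partial_iw+|\partial_Nw|-|z_1|^q=0\quad\text{on }\mathbb R^N\setminus\{0\}.\tag{2.1}$$
We let $\mathcal S$ be the set of all $w\in C(\mathbb R^N)$ with $w(0)=0$ that are viscosity solutions of (2.1), in the usual sense of [5, Def. 2.1]. No growth condition is imposed.

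**Definition 2.1.** A trajectory $\xi$ on $\mathbb R$ is *outgoing* if it vanishes near $-\infty$ and
$$V(\xi(t))=\int_{-\infty}^t\ell(\xi)\,ds\quad\text{for all }t.\tag{2.2}$$
The set of outgoing trajectories, which includes $\xi\equiv0$, is denoted by $\Gamma$.

Put $\Sigma=\{V=1\}$. We show in Section 3 that $\Sigma$ bounds a convex body, so it is a topological $(N-1)$-sphere. We also show that each $\sigma\in\Sigma$ determines a unique $\gamma_\sigma\in\Gamma$ with $\gamma_\sigma(0)=\sigma$, and that $|\gamma_\sigma(t)|\to\infty$ as $t\to\infty$. Every nonzero $\xi\in\Gamma$ is a time shift of exactly one $\gamma_\sigma$, and we then write $\pi(\xi)=\sigma$.

**Definition 2.2.** The *trace* of $w:\mathbb R^N\to\mathbb R$ is the function
$$\sigma\mapsto\lim_{t\to\infty}(w+V)(\gamma_\sigma(t))$$
on $\Sigma$, provided these limits exist in the extended reals.

For $\sigma\in\Sigma$ and $g:\Sigma\to[0,\infty]$, define
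$$b_\sigma(z)=\inf_{t\in\mathbb R}\big[d(z,\gamma_\sigma(t))-V(\gamma_\sigma(t))\big],\qquad w_g=\min\Big\{v,\ \inf_{\sigma\in\Sigma}\,[\,b_\sigma+g(\sigma)]\Big\}.\tag{2.3}$$
The triangle inequality for $d$ gives $b_\sigma\ge -V$, and taking $t$ very negative gives $b_\sigma\le v$. Hence $-V\le w_g\le v$.

**Theorem 2.1.** *Let $N\ge2$ and $q>1$.*

1. *Every $w\in\mathcal S$ has a lower semicontinuous trace $g:\Sigma\to[0,\infty]$, and $w=w_g$.*
2. *Let $g:\Sigma\to[0,\infty]$ be lower semicontinuous. If $N$ is even, or if $g$ is continuous, then $w_g$ belongs to $\mathcal S$ and has trace $g$.*

*In particular, for even $N$ the trace is a bijection from $\mathcal S$ onto the lower semicontinuous functions $\Sigma\to[0,\infty]$.*

## 3. Main lemmas

The letters $c$ and $C$ denote positive constants that can change from line to line. Define
$$\delta_rz=(r^Nz_1,\dots,rz_N),\qquad \rho(z)=\max_i|z_i|^{1/(N+1-i)},\qquad (S_r\phi)(t)=\delta_{1/r}\phi(rt).$$
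The map $S_r$ takes trajectories to trajectories and multiplies costs by $r^{-m}$. Hence $V\circ\delta_r=r^mV$. The set $\Gamma$ is invariant under $S_r$, time shifts, and $\xi\mapsto-\xi$.

**Lemma 3.1.**

1. *If a trajectory on an interval of length $r$ has an endpoint $z$ with $\rho(z)\ge r$, then its cost is at least $cr^m$. Consequently, a trajectory of finite cost on a half-line tends to $0$.*
2. *The function $V$ is convex and $c\rho^m\le V\le C\rho^m$. In particular, $v$ and $V$ are continuous.*

*Proof.* For 1, scale to $r=1$. Dividing the trajectory by $\max_i|z_i|\ge1$ reduces us to $\rho(z)=1$. Such trajectories form a compact set on which the cost is continuous and positive.

The Kalman rank condition shows that $V$ is bounded near $0$, so $V\le C\rho^m$ by scaling. Trajectories from the origin can be lengthened at no cost by first resting there. The lower bound therefore follows from 1, and convexity follows by taking convex combinations of trajectories of equal duration. ∎

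**Lemma 3.2.** *Let $w\in C(\mathbb R^N)$ and $w(0)=0$. Then $w\in\mathcal S$ if and only if*
$$w(\phi(0))\le\int_0^t\ell(\phi)\,ds+w(\phi(t))\tag{3.1}$$
*for all trajectories and all $t\ge0$, and each point is the initial point of a trajectory on $[0,\infty)$ for which equality holds for all $t$.*

*Proof.* Sufficiency is the usual dynamic programming argument. Constant controls give the subsolution inequality, and the trajectories with equality give the supersolution inequality.

For necessity we use the local optimality principles of [2], as stated in [5, Lems. 3.5 and 3.6]. For a solution on a bounded open set $\Omega$, continuous on $\bar\Omega$, they say that (3.1) holds along trajectories in $\Omega$. They also say that $w(z)$ is the infimum of the right side over trajectories from $z$, provided $t$ is less than the minimal time needed to come within $\frac12\operatorname{dist}(z,\partial\Omega)$ of $\partial\Omega$.

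Thus (3.1) holds for trajectories that avoid $0$. For the others, cut at the first and last visits to $0$, and use continuity and $\ell\ge0$.

For $z\ne0$, apply the second principle with the ball of radius $|z|/2$ about $z$ and with $t=|z|/(10|z|+5)$. The infimum is attained by compactness. Now iterate. If the time steps have a finite sum, then the resulting trajectory reaches $0$, and we let it rest there. ∎

An *extremal* is a pair $(\xi,p)$, where $\xi$ is a trajectory and
$$\dot p_1=L'(\xi_1),\qquad \dot p_i=-p_{i-1}\quad(2\le i\le N),\qquad p_N\dot\xi_N=|p_N|\ \text{ a.e.}\tag{3.2}$$
We write $x=\xi_1$ and $\lambda=p_N$. Then
$$\lambda^{(N)}=(-1)^{N-1}L'(x),\qquad x^{(N)}=\operatorname{sgn}\lambda\quad\text{where }\lambda\ne0.\tag{3.3}$$
For another trajectory $\phi$, set
$$D(\phi|\xi)=\big[L(\phi_1)-L(x)-L'(x)(\phi_1-x)\big]+\lambda\,(\dot\xi_N-\dot\phi_N).$$
The differential equations in (3.2) alone give
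$$\ell(\phi)-\ell(\xi)=\frac{d}{dt}\big[p\cdot(\phi-\xi)\big]+D(\phi|\xi).\tag{3.4}$$
For an extremal, both terms of $D$ are nonnegative. By strict convexity of $L$, the function $D(\phi|\xi)$ vanishes a.e. on an interval only if $\phi=\xi$ there.

Results like the next lemma are known for convex problems (cf. [9], and [4, 12] for Fuller problems). We prove the form that we need.

**Lemma 3.3.**

1. *$V$ is $C^1$, and $(\xi,\nabla V(\xi))$ is an extremal for each $\xi\in\Gamma$. Moreover, $\nabla V(z)\cdot z\ge qV(z)$.*
2. *For each $z\ne0$ there is exactly one $\xi\in\Gamma$ with $\xi(0)=z$, and it depends continuously on $z$.*
3. *Each nonzero $\xi\in\Gamma$ has a departure time $t_\xi$ such that $\xi=0$ on $(-\infty,t_\xi]$ and $\rho(\xi(t))\ge c(t-t_\xi)$ afterwards, with $c$ independent of $\xi$. The functions $x$ and $\lambda$ have finitely many zeros in each compact subset of $(t_\xi,\infty)$.*
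4. *Each sequence in $\Gamma$ that is bounded at time $0$ has a subsequence converging in $\Gamma$. The map $\pi$ is continuous on $\Gamma\setminus\{0\}$.*

*Proof.* Suppose a trajectory on $(-\infty,t_0]$ satisfies (2.2). Put $t_{j+1}=t_j-\rho(\xi(t_j))$. By Lemma 3.1, $V(\xi(t_{j+1}))\le\theta V(\xi(t_j))$ for a fixed $\theta<1$. The time steps are therefore dominated by a geometric series, and
$$\xi(t)=0\quad\text{for }t\le t_0-C\rho(\xi(t_0)).\tag{3.5}$$

Given $z$, arrange a minimizing sequence for $V(z)$ on $(-\infty,0]$, ending at $z$. A limit $\xi$ has cost at most $V(z)$, so it tends to $0$ at $-\infty$. Since $V(\xi(t))-V(\xi(s))\le\int_s^t\ell(\xi)$, it satisfies (2.2) for $t\le0$. By (3.5), it vanishes near $-\infty$. It is the only minimizer, by strict convexity.

Let $p(0)$ be any subgradient of $V$ at $z$, and solve the differential equations in (3.2) backward along $\xi$. The subgradient inequality and (3.4) give $\int_{-\infty}^0D(\phi|\xi)\ge0$ for every trajectory $\phi$ that vanishes near $-\infty$. Replace $\phi$ by $\xi+\varepsilon(\phi-\xi)$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives
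$$\int_{-\infty}^0\lambda(\dot\xi_N-\dot\phi_N)\,dt\ge0.$$
Choosing $\dot\phi_N=\operatorname{sgn}\lambda$ on long intervals $[-T,0]$ shows that $\lambda\dot\xi_N=|\lambda|$ a.e. In particular $\lambda$, and hence $p$, vanishes near $-\infty$.

It follows that $p$ is determined by $\xi$. The subgradient is therefore unique, so $V\in C^1$. The same argument at each point $\xi(t)$ gives $p=\nabla V(\xi)$. Integrating $\frac d{dt}(p\cdot\xi)=q\ell(\xi)+|\lambda|$ completes 1.

Next consider an extremal at a time $t_0$ with $\xi(t_0)\ne0$. If $p(t_0)\ne0$, then Taylor's formula shows that $\lambda$ has a strict sign on each side of $t_0$, determined by $p(t_0)$. If $p(t_0)=0$, then $x$ has a strict sign on each side, determined by $\xi(t_0)$, and so does $\lambda$ by (3.3). In both cases the control on each side is a constant determined by the data at $t_0$, and that constant does produce an extremal. Thus extremals continue uniquely while $\xi\neq0$, and the zeros of $x$ and $\lambda$ are isolated there.

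By (3.4), an extremal that vanishes near $-\infty$ satisfies (2.2), so it never returns to $0$. The minimizer for $z\ne0$ therefore extends uniquely to an element of $\Gamma$. Together with (3.5), this proves 3 and the existence and uniqueness in 2.

For a sequence as in 4, (3.5) bounds the departure times from below, and (2.2) passes to the limit. Continuity in 2 now follows from uniqueness. Finally, $\pi$ is continuous because $V\circ\xi$ increases strictly to $\infty$ after $t_\xi$. ∎

Since $N\ge2$ and $p=\nabla V(\xi)$, convergence in $\Gamma$ implies local $C^1$ convergence of both $x$ and $\lambda$.

We call a nonzero $\xi\in\Gamma$ *oscillating* if $\lambda$ has arbitrarily large zeros, and *nonoscillating* otherwise. The following zero count is in the spirit of the theory of cyclic feedback systems [7].

**Lemma 3.4.** *Let $\xi\in\Gamma$ be nonzero.*

1. *On $(t_\xi,\infty)$, the functions $x$ and $\lambda$ have at most $2N$ multiple zeros in total.*
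2. *If $N$ is even, then $\xi$ is oscillating.*
3. *If $N$ is odd, then $\xi$ is nonoscillating if and only if, at some time, the $2N$ numbers $x^{(j)},\lambda^{(j)}$ $(0\le j<N)$ have the same strict sign. After such a time they keep that sign and increase in absolute value.*

*Proof.* On a compact subinterval of $(t_\xi,\infty)$, let $x$ have $Z$ distinct zeros, of which $M$ are multiple. Define $Z',M'$ likewise for $\lambda$. By Rolle's theorem, $x^{(N-1)}$ has at least $Z+M-(N-1)$ distinct zeros. By (3.3), $\lambda$ vanishes strictly between any two of them. The same reasoning applies with $x$ and $\lambda$ exchanged, so
$$Z'\ge Z+M-N,\qquad Z\ge Z'+M'-N.\tag{3.6}$$
Adding these inequalities proves 1.

If $\xi$ is nonoscillating, we may assume that $\lambda>0$ eventually. Then (3.3) gives $x^{(j)}\to\infty$ and $(-1)^{N-1}\lambda^{(j)}\to\infty$ for $j<N$. This forces $N$ to be odd and gives the sign condition. Conversely, for odd $N$, each of the $2N$ functions is increasing as long as all are positive. ∎

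Define the *excess* of a trajectory and the Bregman divergence of $V$ by
$$E(\phi;s,t)=\int_s^t\ell(\phi)-V(\phi(t))+V(\phi(s)),$$
$$B(z|\zeta)=V(z)-V(\zeta)-\nabla V(\zeta)\cdot(z-\zeta).$$
Both are nonnegative. The excess is additive over intervals and vanishes along outgoing trajectories. We put $E(\phi)=\sup_tE(\phi;0,t)$, which is lower semicontinuous in $\phi$.

For $\xi\in\Gamma$, integrating (3.4) gives
$$\int_s^tD(\phi|\xi)=E(\phi;s,t)+B(\phi(t)|\xi(t))-B(\phi(s)|\xi(s)).\tag{3.7}$$
In particular, the left side is continuous in $(\phi,\xi)$. Every term scales by $r^{-m}$ under $S_r$.

The last lemma is proved in the appendix. It matters that its two estimates are both quadratic, since their combination is then unaffected by scaling.

**Lemma 3.5.** *Let $\bar\xi\in\Gamma$ be oscillating and let $T\in\mathbb R$. There are times $T<t_-<t_*<t_+$, constants $C,\varepsilon>0$, and a neighborhood $U$ of $\bar\xi$ in $\Gamma$ such that the following hold for all $\xi\in U$.*

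1. *If $\phi$ is a trajectory with $|\phi-\xi|\le\varepsilon$ on $[t_-,t_+]$, then*
$$|\phi(t_*)-\xi(t_*)|^2\le C\int_{t_-}^{t_+}D(\phi|\xi).$$
2. *If $|h|\le\varepsilon$, then $B(\xi(t_*)+h\,|\,\xi(t_*))\le C|h|^2$. Moreover, some trajectory on $[t_*,t_+]$ goes from $\xi(t_*)+h$ to $\xi(t_+)$ with excess at most $C|h|^2$.*

## 4. Proof of Theorem 2.1

We first attach a unique outgoing trajectory to each trajectory of finite excess. We then show that $w_g+V$ is the value function of a problem with terminal cost $g$ at infinity.

### 4.1. Trajectories of finite excess

A trajectory $\phi$ on $[0,\infty)$ *merges* with $\xi\in\Gamma$ if $\phi(t)=\xi(t)$ for all large $t$. In that case (3.7) gives
$$E(\phi)=B(\phi(0)|\xi(0))+\int_0^\infty D(\phi|\xi).\tag{4.1}$$
We call $\xi\in\Gamma$ a *shadow* of $\phi$ if $(\phi,\xi)$ is a limit of pairs $(\phi^k,\xi^k)$ such that $\phi^k$ merges with $\xi^k$ and $\sup_kE(\phi^k)<\infty$.

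**Claim 4.1.** *For each $M$, the merging pairs $(\phi,\xi)$ with $|\phi(0)|\le M$ and $E(\phi)\le M$ form a relatively compact set. If $\xi$ is a shadow of $\phi$, then $\int_0^\infty D(\phi|\xi)<\infty$. If this shadow is nonoscillating, then also $\phi_1(t)-\xi_1(t)\to0$ as $t\to\infty$.*

*Proof.* By Lemma 3.3(1),
$$2B(z|\zeta)\ge2B(z|\zeta)-B(2z|\zeta)\ge(q-1)V(\zeta)-V(2z).$$
Hence (4.1) bounds $\xi(0)$, and compactness follows from Lemma 3.3(4). The integral bound follows from (4.1) by passing to the limit on bounded intervals.

Now let $\xi$ be a nonoscillating shadow, with approximating pairs $(\phi^k,\xi^k)$. We may assume that the numbers in Lemma 3.4(3) are positive at some $t_1\ge1$. For large $k$, the same numbers for $\xi^k$ have a common positive lower bound. Thus, on $[t_1,\infty)$, the control of $\xi^k$ is $1$, and (3.3) gives $\lambda^k(t)\ge ct^N$ with $c$ independent of $k$.

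The function $u=\xi_1^k-\phi_1^k$ vanishes for large $t$ and has $u^{(N)}\ge0$ on $[t_1,\infty)$. By (4.1), $\int_{t_1}^\infty s^Nu^{(N)}(s)\,ds\le C$. Taylor's formula now gives
$$|u(t)|\le\int_t^\infty s^{N-1}u^{(N)}(s)\,ds\le C/t\qquad(t\ge t_1).$$
Let $k\to\infty$. ∎

We will use the following rescaling. Given $\phi$, choose $r_j\to\infty$ so that $S_{r_j}\phi$ converges on $[0,\infty)$. Extend the limit by zero to negative times, and call it the *blow-down* $\bar\xi$. If $\xi$ is any shadow of $\phi$, then
$$\int_0^\infty D(S_r\phi|S_r\xi)=r^{-m}\int_0^\infty D(\phi|\xi)\longrightarrow0.$$
Every cluster point of $S_{r_j}\xi$ in $\Gamma$ therefore equals $\bar\xi$. By Lemma 3.3(4), $\bar\xi\in\Gamma$ and $S_{r_j}\xi\to\bar\xi$.

By Lemma 3.3(3), $\bar\xi=0$ if and only if $\xi=0$. If $\bar\xi$ is nonoscillating, then so is $\xi$, because the sign condition of Lemma 3.4(3) is open.

**Claim 4.2.** *Each $\phi$ with $E(\phi)<\infty$ has exactly one shadow $\hat\phi$. The map $\phi\mapsto\hat\phi$ is continuous on each set $\{E\le M\}$.*

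*Proof.* For $T>0$, let $\xi^{[T]}\in\Gamma$ pass through $\phi(T)$ at time $T$. We take $\xi^{[T]}=0$ if $\phi(T)=0$. Following $\phi$ up to time $T$ and $\xi^{[T]}$ afterwards gives a merging trajectory of excess at most $E(\phi)$. Letting $T\to\infty$ and using Claim 4.1, we obtain a shadow.

Let $\xi$ and $\eta$ be two shadows, and let $\bar\xi$ be a blow-down of $\phi$. If $\bar\xi=0$, then $\xi=\eta=0$. If $\bar\xi$ is nonoscillating, then $\xi_1-\eta_1$ is eventually a polynomial, and it tends to $0$ by Claim 4.1. So $\xi$ and $\eta$ agree eventually, and Lemma 3.3(2) gives $\xi=\eta$.

If $\bar\xi$ is oscillating, apply Lemma 3.5 to it with $T=0$. Put
$$\epsilon_r=\int_{rt_-}^\infty\big[D(\phi|\xi)+D(\phi|\eta)\big],$$
which tends to $0$ as $r\to\infty$. For large $r=r_j$, two applications of part 1 of the lemma give
$$|S_r\eta(t_*)-S_r\xi(t_*)|^2\le Cr^{-m}\epsilon_r.$$
Apply part 2 and undo the scaling. By (3.7),
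$$\int_{-\infty}^{rt_*}D(\eta|\xi)=B(\eta(rt_*)|\xi(rt_*))\le C\epsilon_r.$$
Letting $j\to\infty$ gives $D(\eta|\xi)=0$ a.e., so $\eta=\xi$.

The graph of $\phi\mapsto\hat\phi$ over $\{|\phi(0)|\le M,\ E(\phi)\le M\}$ is thus the closure of the set in Claim 4.1. It is compact, so the map is continuous. ∎

In particular,
$$\hat\phi=\lim_{T\to\infty}\xi^{[T]}.\tag{4.2}$$
Hence $\hat\phi$ depends only on the tail of $\phi$, and a time shift of that tail shifts $\hat\phi$ in the same way.

**Claim 4.3.** *Suppose that $E(\phi)<\infty$ and that, for each $T$, $\phi$ minimizes the cost among trajectories on $[0,T]$ with the same endpoints. Then for each $\epsilon>0$ there is a trajectory from $\phi(0)$ that merges with $\hat\phi$ and has excess at most $E(\phi)+\epsilon$.*

*Proof.* Write $\xi=\hat\phi$, and let $\bar\xi$ be a blow-down.

If $\bar\xi=0$, then $\xi=0$ and $D(\phi|\xi)=\ell(\phi)$ is integrable. Thus $\phi(t)\to0$. We follow $\phi$ until a late time, steer to $0$ at small cost, and rest there.

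If $\bar\xi$ is oscillating, apply both parts of Lemma 3.5 to $S_r\phi$ and $S_r\xi$ for large $r=r_j$. After undoing the scaling, we obtain a trajectory on $[rt_*,rt_+]$ from $\phi(rt_*)$ to $\xi(rt_+)$. Its excess is at most $C\int_{rt_-}^\infty D(\phi|\xi)$, which tends to $0$. We use it to pass from $\phi$ to $\xi$.

If $\bar\xi$ is nonoscillating, then $N$ is odd and $\xi$ is nonoscillating. We may assume that $\xi_1\to+\infty$, and then $\phi_1\to+\infty$ by Claim 4.1. Apply the Pontryagin maximum principle on $[0,T]$, normalize the multipliers at time $0$, and let $T\to\infty$ along a subsequence. This yields a number $\mu_0\ge0$ and a function $\mu\in C^N[0,\infty)$, not both zero, such that
$$\mu^{(N)}=\mu_0L'(\phi_1),\qquad \mu\dot\phi_N=|\mu|\quad\text{a.e.}$$
If $\mu_0>0$, then $\mu\to+\infty$. Otherwise $\mu$ is a nonzero polynomial. In both cases the control of $\phi$ is eventually constant. So $\phi_1-\xi_1$ is eventually a polynomial that tends to $0$, and $\phi$ itself merges with $\xi$. ∎

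### 4.2. A terminal cost at infinity

Let $g:\Sigma\to[0,\infty]$ be lower semicontinuous. Put $g[\xi]=g(\pi(\xi))$ for nonzero $\xi\in\Gamma$, and $g[0]=0$. This is a lower semicontinuous, shift invariant function on $\Gamma$. Write $G_g=w_g+V$. Definition (2.3) says precisely that
$$G_g(z)=\inf\{E(\phi)+g[\xi]:\ \phi(0)=z,\ \phi\text{ merges with }\xi\in\Gamma\}.\tag{4.3}$$

We claim that also
$$G_g(z)=\min\{E(\phi)+g[\hat\phi]:\ \phi(0)=z,\ E(\phi)<\infty\}.\tag{4.4}$$
By compactness and Claim 4.2, the minimum on the right is attained and is lower semicontinuous in $z$. It is at most (4.3). Changing a trajectory on a bounded interval does not change its shadow, so a minimizer satisfies the hypothesis of Claim 4.3. That claim gives the reverse inequality.

Concatenating trajectories in (4.4) gives
$$G_g(\phi(0))\le E(\phi;0,t)+G_g(\phi(t))$$
for all trajectories, with equality along minimizers. Thus $w_g$ is lower semicontinuous, vanishes at $0$, and has both trajectory properties of Lemma 3.2.

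Next we compute its trace. The function $t\mapsto G_g(\gamma_\sigma(t))$ is nondecreasing and at most $g(\sigma)$. Suppose its limit $M$ is finite. Let $\phi^k$ follow $\gamma_\sigma$ on $[0,k]$ and then a minimizer of (4.4) from $\gamma_\sigma(k)$. Then $E(\phi^k)+g[\widehat{\phi^k}]\le M$, and $\phi^k\to\gamma_\sigma$ on $[0,\infty)$. Claim 4.2 gives $\widehat{\phi^k}\to\gamma_\sigma$, so $g(\sigma)\le M$. Hence $w_g$ has trace $g$.

### 4.3. Conclusion of the proof

*Part 1.* Let $w\in\mathcal S$ and $G=w+V$. Inequality (3.1) becomes
$$G(\phi(s))\le E(\phi;s,t)+G(\phi(t)).\tag{4.5}$$
So $G$ is nondecreasing along outgoing trajectories, and in particular $G\ge0$. The trace $g$ therefore exists. It is the supremum of the continuous functions $\sigma\mapsto G(\gamma_\sigma(t))$, so it is lower semicontinuous. Applying (4.5) to merging trajectories and using (4.3), we get $G\le G_g$.

Given $z$, Lemma 3.2 provides a trajectory $\phi$ from $z$ with equality in (4.5). Then $E(\phi)\le G(z)$. For $t\le T$,
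$$G(z)=E(\phi;0,T)+G(\xi^{[T]}(T))\ge E(\phi;0,T)+G(\xi^{[T]}(t)).$$
Let $T\to\infty$, using (4.2), and then let $t\to\infty$. We obtain $G(z)\ge E(\phi)+g[\hat\phi]\ge G_g(z)$ by (4.4). Thus $w=w_g$.

*Part 2.* By Section 4.2 and Lemma 3.2, it remains to show that $G_g$ is upper semicontinuous. Let $z^k\to z$. Let $\phi$ start at $z$ and agree with $\xi\in\Gamma$ on $[T,\infty)$, where $T>0$. By (4.3), it suffices to prove
$$\limsup_kG_g(z^k)\le E(\phi)+g[\xi].\tag{4.6}$$
Let $\phi^k$ start at $z^k$ and use the control of $\phi$, so that $\phi^k\to\phi$.

If $\xi=0$, then $G_g(z^k)\le(v+V)(z^k)\to(v+V)(z)\le E(\phi)$.

If $\xi$ is oscillating, apply Lemma 3.5(2) with $\bar\xi=\xi$. For large $k$,
$$G_g(z^k)\le E(\phi^k;0,t_*)+C|\phi^k(t_*)-\xi(t_*)|^2+g[\xi],$$
which gives (4.6).

If $\xi$ is nonoscillating, then $N$ is odd, so $g$ is continuous by hypothesis. Enlarge $T$ so that $\xi(T)\ne0$. The outgoing trajectories $\xi^k$ with $\xi^k(T)=\phi^k(T)$ converge to $\xi$. The bound $G_g(z^k)\le E(\phi^k;0,T)+g[\xi^k]$ again gives (4.6). ∎

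## 5. Sharp side conditions and Fuller's Problem

The functions $v$ and $-V$ correspond to the traces $\infty$ and $0$. They play the roles of the two extreme solutions of an algebraic Riccati equation (cf. [11]). The other traces show how far a side condition can be relaxed.

**Corollary 5.1.** *Let $N\ge2$ and $q>1$.*

1. *Every $w\in\mathcal S$ satisfies $-V\le w\le v$. It equals $v$ if and only if $w(z)+V(z)\to\infty$ as $|z|\to\infty$. In particular, $w=v$ if $w+\theta V$ is bounded below for some $\theta<1$.*
2. *For each $M\ge0$, the map $g\mapsto w_g$ embeds $C(\Sigma,[M,\infty))$ in $\mathcal S\setminus\{v\}$ and preserves supremum distances. All these solutions equal $v$ on $\{v+V\le M\}$ and satisfy $w_g+V\ge M$ elsewhere.*
3. *Let $N$ be even and let $\Psi:\mathbb R^N\to[0,\infty)$ be any function. Then $v$ is the only $w\in\mathcal S$ with $w+\Psi$ bounded below if and only if $\inf(b_\sigma+\Psi)=-\infty$ for every $\sigma\in\Sigma$.*

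*Proof.* The bounds in 1 follow from $w=w_g$. If $w+V\to\infty$, then the trace is identically $\infty$, so $w=v$. Conversely, $v+V\ge V\to\infty$.

For 2, formula (2.3) gives $\sup|w_g-w_{\tilde g}|\le\sup|g-\tilde g|$, and taking traces gives the reverse inequality. Also, $\min\{v+V,M\}\le w_g+V\le v+V$.

For 3, note that $b_\sigma=w_g$ when $g$ is $0$ at $\sigma$ and $\infty$ elsewhere. Hence $b_\sigma\in\mathcal S\setminus\{v\}$. Conversely, each $w\in\mathcal S\setminus\{v\}$ has a trace that is finite at some $\sigma$, so $w\le b_\sigma+\text{const}$. ∎

Now let $N=2$ and $\kappa=v(1,0)$. By scaling, $V(s,0)=\kappa s^{q+1/2}$ for $s>0$.

Along a nonzero outgoing trajectory, Lemma 3.4 and (3.6) show that $x$ has arbitrarily large simple zeros. It therefore has positive local maxima at arbitrarily large times, and at those times the trajectory meets the half-line $\{(s,0):s>0\}$. After departure, the meetings are isolated because $\dot x$ is locally piecewise linear with slopes $\pm1$.

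Let $(\Lambda,0)$ be the first return to this half-line from $(1,0)$. Then $\Lambda>1$, since $V$ increases strictly. By scaling, the first return from $(s,0)$ is $(\Lambda s,0)$. Assigning to $s$ the point where the outgoing trajectory through $(s,0)$ meets $\Sigma$ thus gives a continuous bijection from the circle $(0,\infty)/\Lambda^{\mathbb Z}$ onto $\Sigma$. By compactness it is a homeomorphism, and Theorem 2.1 takes the following form.

**Corollary 5.2.** *For each $q>1$, formula (1.2) is a bijection from the continuous viscosity solutions of (1.1) onto the lower semicontinuous functions $g:(0,\infty)\to[0,\infty]$ with $g(\Lambda s)=g(s)$. Two such solutions coincide if their difference tends to $0$ at infinity along the positive $x$-axis. Such a solution is the value function if and only if*
$$w(s,0)+\kappa s^{q+1/2}\to+\infty\quad\text{as }s\to+\infty.$$

So the requirement $w\to+\infty$ in [5, Cor. 6.5] can be replaced by a condition on one half-line that allows $w\to-\infty$. By Corollary 5.1(2), no finite lower bound on $\liminf_{s\to\infty}[w(s,0)+\kappa s^{q+1/2}]$ would suffice.

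## 6. Problems of odd order

We now show that the parity assumption in Theorem 2.1 cannot be removed. Let $N\ge3$ be odd. Let $\xi^*$ be the trajectory whose first component is $0$ for $t\le0$ and $t^N/N!$ for $t\ge0$. The solution of $\lambda^{(N)}=L'(\xi_1^*)$ that vanishes for $t\le0$ is positive for $t>0$. Hence $\xi^*$ belongs to an extremal, and it is outgoing by (3.4).

Let $g$ be $0$ at $\pi(\xi^*)$ and $\infty$ elsewhere. Then
$$w_g(\xi^*(1))=-V(\xi^*(1))<0.$$

Take $z=\xi^*(1)+(\varepsilon,0,\dots,0)$ with $\varepsilon\ne0$. Suppose that a trajectory $\phi$ from $z$ merges with $\xi=\xi^*(\cdot+s)$ for some $s>0$. The function $u=\xi_1-\phi_1$ has $u^{(N)}\ge0$ on $[0,\infty)$ and vanishes for large $t$. Hence $u^{(N-1)}\le0$ and $u^{(N-2)}\ge0$. Since $N\ge3$, these inequalities at $t=0$ read
$$s-1\le0,\qquad (s^2-1)/2\ge0.$$
So $s=1$. The nondecreasing function $u^{(N-1)}$ then vanishes both at $0$ and for large $t$. It follows that $u\equiv0$, which contradicts $u(0)=-\varepsilon$.

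Every merging pair with a finite value in (4.3) therefore has $\xi(0)=0$. By (4.1), its excess is at least $B(z|0)=V(z)$. Thus $w_g(z)\ge0$ for all $\varepsilon\ne0$, and $w_g$ is discontinuous at $\xi^*(1)$. By Theorem 2.1(1), we have proved the following.

**Theorem 6.1.** *If $N\ge3$ is odd and $q>1$, then some lower semicontinuous $g:\Sigma\to[0,\infty]$ is not the trace of any element of $\mathcal S$.*

**Remark 6.1.** For odd $N$, Section 4 shows that a lower semicontinuous $g$ is the trace of an element of $\mathcal S$ exactly when $w_g$ is continuous. It also shows that continuity of $g$ at those $\sigma$ for which $\gamma_\sigma$ is nonoscillating is sufficient. We have no more explicit necessary and sufficient condition in this case.

## 7. Appendix

We prove Lemma 3.5. By Lemma 3.4, we can choose $t_-<t_*<t_+$ beyond $T$, beyond $t_{\bar\xi}$, and beyond all multiple zeros of $\bar x$ and $\bar\lambda$. We also arrange that $\bar x\bar\lambda\ne0$ at these three times, and that $\bar\lambda$ has at least $N$ zeros in each of $(t_-,t_*)$ and $(t_*,t_+)$.

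For $\xi$ in a small neighborhood $U$ of $\bar\xi$, the functions $x$ and $\lambda$ are $C^1$-close to $\bar x$ and $\bar\lambda$ on $[t_-,t_+]$. Their zeros there are simple and close to those of $\bar x$ and $\bar\lambda$. Moreover, $|x(t)|\ge c|t-s|$ in a fixed neighborhood of each zero $s$ of $x$, and $|x|\ge c$ elsewhere. Since $q>1$,
$$\int_{t_-}^{t_+}|x|^{q-2}\,dt\le C\quad\text{uniformly for }\xi\in U.\tag{7.1}$$

*Part 1.* After shrinking $U$, we have $|x|,|\lambda|\ge c$ on a fixed compact interval $I$ around $t_*$. Put $u=\phi_1-x$. For small $\varepsilon$, the first term of $D(\phi|\xi)$ is at least $cu^2$ on $I$. The second term equals $|\lambda||u^{(N)}|$, and $|u^{(N)}|\le2$. Therefore
$$D(\phi|\xi)\ge c\big(u^2+|u^{(N)}|^2\big)\quad\text{on }I.$$
The assertion follows from the Sobolev inequality $\|u\|_{C^{N-1}(I)}^2\le C\int_I(u^2+|u^{(N)}|^2)$.

*Part 2.* Let $s_1<\dots<s_N$ be the first $N$ zeros of $\lambda$ in $(t_-,t_*)$. The control of $\xi$ jumps by $J_i=\pm2$ at $s_i$. Start from $\xi(t_-)$ and move these switches to $s_i+\theta_i$, with $\theta$ small. The state at time $t_*$ changes by
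$$F(s,\theta)=-\sum_{i=1}^NJ_i\int_{s_i}^{s_i+\theta_i}e(t_*-t)\,dt,\qquad e(t)=\Big(\frac{t^{N-1}}{(N-1)!},\dots,t,1\Big).$$
The map $F$ is polynomial and $F(s,0)=0$. Up to nonzero row and column factors, $\partial_\theta F(s,0)$ is a Vandermonde matrix with distinct nodes. For small $U$ and $\varepsilon$, the implicit function theorem therefore solves $F(s,\theta)=h$ with $|\theta|\le C|h|$, uniformly in $\xi\in U$.

Make the same construction on $[t_*,t_+]$, integrating backward from $\xi(t_+)$. We obtain a trajectory $\chi$ on $[t_-,t_+]$ with
$$\chi(t_\pm)=\xi(t_\pm),\qquad\chi(t_*)=\xi(t_*)+h,\qquad|\chi-\xi|\le C|h|.$$

The second term of $D(\chi|\xi)$ is at most $2|\lambda|$. It is supported on $2N$ intervals of length at most $C|h|$, each adjacent to a zero of $\lambda$. Since $\lambda$ is uniformly Lipschitz, the integral of this term is at most $C|h|^2$.

If $q\ge2$, the first term is at most $C|h|^2$. If $1<q<2$, the inequality $|1+a|^q-1-qa\le Ca^2$, valid for all real $a$, bounds it by $C|x|^{q-2}|h|^2$. Using (7.1), we get in both cases
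$$\int_{t_-}^{t_+}D(\chi|\xi)\le C|h|^2.$$

Identity (3.7) on $[t_-,t_*]$ now gives the bound on $B$. The same identity on $[t_-,t_+]$ gives $E(\chi;t_*,t_+)\le E(\chi;t_-,t_+)\le C|h|^2$. ∎
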